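# Limits of SQP with arbitrary subgradients for worst-case search in stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming (SQP) with Han's line search, run with an arbitrary subgradient, accumulates only at Karush–Kuhn–Tucker (KKT) points when the objective is upper-$C^1$ and standard boundedness assumptions hold. For the worst-case spectral abscissa, this covers simple active eigenvalues. We determine how far these hypotheses can be relaxed. The guarantee holds for all smooth composites of a locally Lipschitz function $f$ if and only if $-f$ is pseudo-regular. It holds at a given state matrix, for all plants passing through that matrix, if and only if its active eigenvalues are simple. The counterexamples have two parameters and an open set of initial points. With an exact line search that allows the unit step and a large enough penalty, they defeat every choice of Hessian approximations below a prescribed bound. One of them is an affine, everywhere diagonalizable plant with a Lipschitz spectral abscissa. A variant with simple eigenvalues at least $\gamma$ apart requires order $1/\gamma$ iterations. This order is sharp for affine plants with bounded spectral projectors and exact line search on $[0,1]$.

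## I. Introduction

Robust controllers are often tuned on a short list of uncertain configurations, which is enlarged whenever a worst-case search finds a bad one [1], [2]. For stability, the search is

$$
\underset{\delta\in\mathcal D}{\text{minimize}}\ -\alpha(A(\delta)),\qquad 
\mathcal D=\{\delta\in[-1,1]^m:\ c_i(\delta)\le 0\ \text{ for all } i\},
\tag{1}
$$

where $A(\delta)$ is the closed-loop state matrix and $\alpha$ is the spectral abscissa.

Kassarian, Sanfedino, Alazard and Marrazza [1] address such problems with Han's SQP algorithm [3], replacing the gradient by any Clarke subgradient. They prove that accumulation points are KKT points when the objective is upper-$C^1$ in the sense of [4]. The negative $\mathcal H_\infty$ norm of a stable system has this property. The objective of (1) has it when the active eigenvalues are simple, and [1] identifies multiple eigenvalues as a limitation of the approach.

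Related sufficient conditions are known for subgradient-oriented descent [5], trust regions [6] and the Frank–Wolfe method [7]. Upper-$C^2$ objectives have been treated with SQP [8] and with projected subgradient methods [9]. These results leave open which hypothesis SQP needs.

Two natural candidates exist for the spectral abscissa. The first is semisimplicity: Apkarian, Noll and Ravanbod [6] expect it to imply a strict standard model, a weakening of the upper-$C^1$ property. The second is that the active eigenvalues be nonderogatory, which Burke and Overton [10] showed to characterize the subdifferential regularity of $\alpha$ on the space of complex matrices.

Classical failures of descent methods, such as Wolfe's example [11], do not decide the question, because they rely on a convex kink. The mean of a group of coalescing eigenvalues is smooth. Hence $-\alpha(A(\cdot))$ is touched from above by a smooth function at every point and has no such kink.

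In this paper, we prove converses to the result of [1]. Proposition 1 identifies the largest class of locally Lipschitz functions, closed under smooth composites, on which the KKT guarantee holds. Proposition 2 shows that simplicity cannot be replaced by any weaker condition on the limiting state matrix, which rules out both candidates. Proposition 3 gives an explicit affine counterexample, and Proposition 4 quantifies the slowdown caused by nearly multiple eigenvalues.

All counterexamples use a line search that is exact on an interval containing the unit step, with a sufficiently large penalty. The iterates approach the vertices of a polygon, as in Powell's example for coordinate descent [12]. Here, however, the directions come from the SQP subproblem, and they are the same for all Hessian approximations below a prescribed bound.

## Notations

An eigenvalue of $M$ is *active* if its real part equals $\alpha(M)$. We write $t_+=\max(t,0)$ and $\mathrm i=\sqrt{-1}$. The lower Dini derivative is

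$$f'_-(x,d)=\liminf_{\sigma\downarrow0}\frac{f(x+\sigma d)-f(x)}{\sigma}.$$

The Clarke subdifferential [13] is $\partial f$. For a merely continuous $f$, we use its standard extension [14]: $g\in\partial f(x)$ if $g^Td\le f^\uparrow(x,d)$ for all $d$, where

$$
f^\uparrow(x,d)=\sup_{\epsilon>0}\ \limsup_{x'\to x,\ \sigma\downarrow0}\ \inf_{\|d'-d\|\le\epsilon}\frac{f(x'+\sigma d')-f(x')}{\sigma}.
$$

Constraint functions are always $C^1$, and bounds on the variables are counted among them. A feasible $x$ is a *KKT point* for an objective $F$ if $g+\sum_i u_i\nabla c_i(x)=0$ for some $g\in\partial F(x)$ and some $u\ge0$ with $u_ic_i(x)=0$ for all $i$.

## II. Constrained optimization beyond upper-$C^1$ functions

### A. The algorithm and a sufficient condition

Consider minimizing a continuous function $F$ subject to $c_i\le0$. The merit function is $\theta_r=F+r\sum_i(c_i)_+$, and the quadratic problem $Q(x,H,g)$ is

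$$
\underset{p}{\text{minimize}}\ \ g^Tp+\tfrac12p^THp
\quad\text{subject to}\quad c_i(x)+\nabla c_i(x)^Tp\le0\ \text{ for all } i.
$$

**Algorithm 1 – SQP with subgradients [1], [3].** Fix $x_0$, $r>0$, $\lambda_{\max}>0$ and summable tolerances $\epsilon_k\ge0$. Repeat:

1. Choose $g_k\in\partial F(x_k)$ and $H_k\succ0$. Compute a KKT pair $(p_k,u_k)$ of $Q(x_k,H_k,g_k)$. Stop if $p_k=0$.
2. Set $x_{k+1}=x_k+\lambda_kp_k$, where $\lambda_k$ minimizes $\theta_r(x_k+\lambda p_k)$ over $[0,\lambda_{\max}]$ to within $\epsilon_k$.

A run is *admissible* if it meets the assumptions of [1, Proposition 3]: $\|u_k\|_\infty\le r$, and $\underline\beta I\preceq H_k\preceq\beta I$ for some positive constants $\underline\beta,\beta$. A run is *exact* if $\epsilon_k=0$ and $g_k=\nabla F(x_k)$ whenever this gradient exists. Exact steps are also valid steps for any positive tolerances.

**Definition 1 – Condition (R).** *A function $f$, Lipschitz near $x$, satisfies (R) at $x$ if*

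$$f'_-(x,d)\le g^Td\qquad\text{for all } g\in\partial f(x)\text{ and all } d.$$

In the terminology of [15], this says that $-f$ is pseudo-regular at $x$. It holds whenever $-f$ is Clarke regular, and in particular when $f$ is upper-$C^1$ [4].

**Lemma 1 – Accumulation points under (R).** *Let $\bar x$ be an accumulation point of an admissible run. If $F$ is Lipschitz near $\bar x$ and satisfies (R) there, then $\bar x$ is a KKT point.*

The proof adapts the argument of [1], [3] and is given in the Appendix. The rest of this section establishes a converse.

### B. A cycle on the square

Let $m=2$ and let $J(\delta_1,\delta_2)=(-\delta_2,\delta_1)$ be the quarter turn. The points $P_k=J^k(0,-1)$ are the midpoints of the sides of $[-1,1]^2$.

For $\kappa\in\{\frac12,1\}$ and small $\eta$, put $a=1+\kappa+\eta$ and

$$
c(\delta)=a^2+\kappa^2v^2-9v-s(a+\kappa v)-3s^2,\qquad s=1+\delta_2,\quad v=1-\delta_1 .
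$$

We shall use the constraints

$$
\delta\in[-1,1]^2,\qquad c(J^{-j}\delta)\le0\quad(j=0,1,2,3).
\tag{2}
$$

For $\eta=0$, we have $c<0$ at every point of the square with $v\ge\frac12$ or $s\ge1$. Thus (2) removes four corner regions. For small $\eta$, its quadratic constraints are inactive near the origin and near each $P_j$.

Given $\beta>0$, we consider two settings.

- **Setting I.** The constraints are (2) with $\kappa=\frac12$ and $\eta=0$. The matrices $0\prec H_k\preceq\beta I$ are arbitrary.
- **Setting II.** The only constraint is $\delta\in[-1,1]^2$, and $H_k=\beta I$.

**Definition 2 – Trap.** *A continuous $F:\mathbb R^2\to\mathbb R$ is a trap in a given setting if the following hold.*

*a) There is a nonempty open set $U$ of feasible points such that, for every $\lambda_{\max}\ge1$ and every $r\ge r_0(\lambda_{\max})$, each exact run starting in $U$ is infinite, has feasible iterates, and satisfies*

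$$\lambda_k=1,\qquad\|p_k\|\ge1,\qquad\|u_k\|_\infty\le r,\qquad x_k-P_k\to0 .$$

*b) None of the points $P_j$ is a KKT point.*

If $F$ is a trap for $\beta=\frac18$, then $8\beta F$ is a trap for a general $\beta$, since scaling $F$, $H_k$ and $r$ together leaves the iterates unchanged. We therefore work with $\beta=\frac18$. All our objectives are invariant under $J$, so it suffices to study a step that starts near $P_0$.

**Lemma 2 – Solution of the quadratic problem.** *Consider (2), with $\eta$ near $0$ and $x$ near $P_0$. There is a continuous function $\tau(x)$ such that, whenever*

$$0\prec H\preceq\tfrac18I,\qquad\|g-(-8,1)\|\le\tfrac14,$$

*the solution of $Q(x,H,g)$ satisfies $x+p=(1,\tau(x))$ and $\|u\|_\infty\le10$. Moreover, $\tau(\xi,-1)=\kappa\xi+\eta$.*

*Proof.* Define $\tau(x)$ by requiring the linearization of $c$ at $x$ to vanish at $(1,\tau)$. For $\eta=0$,

$$\nabla c(P_0)=(9-2\kappa^2,\,-1-2\kappa),$$

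so $\tau$ is well defined and continuous in $(x,\eta)$. For $x=(\xi,-1)$ and $v=1-\xi$, the value of the linearization at $(1,\tau)$ is

$$a^2-\kappa^2v^2-(a+\kappa v)(1+\tau).$$

It vanishes for $\tau=a-\kappa v-1=\kappa\xi+\eta$.

We check optimality at $\eta=0$, $x=P_0$, $x+p=P_1$. The other three linearized quadratic constraints take the values $-\frac{77}4,-18,-\frac{13}4$ for $\kappa=\frac12$, and $-19,-16,-1$ for $\kappa=1$. Only the linearization of $c$ and the bound $\delta_1\le1$ are active.

Write $-g-Hp=(8+e_1,-1+e_2)$, where $\|e\|\le\frac12$. The two multipliers are

$$
u_c=\frac{1-e_2}{1+2\kappa}\in\left[\tfrac16,\tfrac34\right],\qquad
u_b=8+e_1-(9-2\kappa^2)u_c\in\left[\tfrac98,\tfrac{17}2\right].
$$

The strict inequalities persist for nearby $(x,\eta)$, uniformly in $(H,g)$. Strict convexity gives uniqueness of the solution. ∎

We next make the line search select the full step. Introduce the $J$-invariant polynomials

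$$
S(\delta)=\tfrac12(1-\delta_1^2)(1-\delta_2^2),\qquad T(\delta)=\delta_1\delta_2(\delta_1^2-\delta_2^2).
$$

On the square, $0\le S\le1$ and $|T|\le1$. The map $(T,S)$ vanishes at $P_0$ and has identity Jacobian there. Our objectives have the form

$$
F=-8T+n(T)S+\rho(S,T),
\tag{3}
$$

where $n(t)=1$ in Setting I and $n(t)=-(2+385t)/16$ in Setting II. The term $\rho$ does not affect the gradient at the boundary iterates, but it makes the interior of each search segment expensive.

Let $I_k=(-1.1\cdot2^{-k},-0.9\cdot2^{-k})$ and $\mathcal I=\bigcup_{k\ge k_0}I_k$.

**Lemma 3 – Cycling of the iterates.** *There is an absolute integer $k_0$ such that (3) satisfies Definition 2.a) with $\beta=\frac18$, in either setting, for every continuous $\rho:\mathbb R^2\to\mathbb R$ with the following properties.*

*(i) For $0\le s\le1$ and $|t|\le1$,*

$$\rho(s,t)\ge-s-\operatorname{dist}(t,\mathcal I)\qquad\text{and}\qquad\rho(s,t)\ge48s-\tfrac12|t| .$$

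*(ii) For $t\in\mathcal I$, $\rho$ is differentiable at $(0,t)$, with value $0$ and gradient $0$. It is $C^1$ near $(0,-2^{-k_0})$.*

*(iii) On each bounded set, $\rho(s,t)\ge-L\,(|s|+\operatorname{dist}(t,\mathcal I))$ for some $L$.*

*Proof.* **1) The search segment.** Let $x=(\xi,\xi')$ be a point of the square near $P_0$, and let $y=(1,\tau)$ be near $P_1$. Put $x_\lambda=(1-\lambda)x+\lambda y$, $S_\lambda=S(x_\lambda)$ and $T_\lambda=T(x_\lambda)$. Write

$$T_\lambda=(1-\lambda)T(x)+\lambda T(y)+\lambda(1-\lambda)E(\lambda),$$

where the polynomial $E$ depends continuously on $(x,y)$. At $(x,y)=(P_0,P_1)$,

$$E=1-2\lambda,\qquad \frac{S_\lambda}{\lambda(1-\lambda)}=\frac{(1+\lambda)(2-\lambda)}2\in\left[1,\tfrac98\right].$$

Along a general segment, $1-\delta_1=(1-\lambda)(1-\xi)$ and $1+\delta_2\ge\lambda(1+\tau)$. Hence, for $(x,y)$ close enough to $(P_0,P_1)$,

$$
\begin{aligned}
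&\lambda(1-\lambda)|E|\le2S_\lambda&&\text{on }[0,1],\\
&E\le-\tfrac14,\qquad S_\lambda\le\tfrac54\lambda(1-\lambda)&&\text{on }[\tfrac23,1].
\end{aligned}
\tag{4}
$$

**2) The line search.** Suppose in addition that

$$
T(x)=-h<0,\qquad T(y)\in\mathcal I,\qquad T(y)\ge-\tfrac23h .
\tag{5}
$$

Then $F(y)=-8T(y)$. With $G=T(y)-T_\lambda$,

$$F(x_\lambda)-F(y)=8G+n(T_\lambda)S_\lambda+\rho(S_\lambda,T_\lambda).$$

For $0\le\lambda\le\frac23$, (4) gives $G\ge h/9-2S_\lambda$ and $|T_\lambda|\le h+2S_\lambda$. Also $n\ge-25$ on $[-1,1]$. The second bound in (i) yields

$$F(x_\lambda)-F(y)\ge\left(\tfrac89-\tfrac12\right)h+(48-16-25-1)S_\lambda>0 .$$

For $\frac23\le\lambda<1$, (4) gives $G\ge\frac14\lambda(1-\lambda)$. Thus $T_\lambda<0$, $n(T_\lambda)\ge-\frac18$ and $\operatorname{dist}(T_\lambda,\mathcal I)\le G$. The first bound in (i) yields

$$F(x_\lambda)-F(y)\ge7G-\tfrac98S_\lambda\ge\left(\tfrac74-\tfrac{45}{32}\right)\lambda(1-\lambda)>0 .$$

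For $1<\lambda\le\lambda_{\max}$, (iii) gives $F(x_\lambda)-F(y)\ge-L'(\lambda-1)$, with $L'$ independent of $x$ and $y$. The violated bound $\delta_1\le1$ adds a penalty of at least $r(\lambda-1)/2$.

Since $y$ is feasible, $\lambda=1$ is the unique minimizer of $\theta_r(x_\lambda)$ for $r\ge r_0:=\max(10,2L'+1)$.

**3) The direction.** Let $x=(\xi,-1)$, with $\xi$ small and $T(x)=\xi(1-\xi^2)\in\mathcal I$. By (ii),

$$\nabla F(x)=\bigl(-8+24\xi^2,\ \ 24\xi-8\xi^3+(1-\xi^2)\,n(T(x))\bigr).$$

In Setting I, Lemma 2 gives $y=x+p=(1,\xi/2)$. In Setting II, $y$ is the projection of $x-8\nabla F(x)$ onto the square. This gives $y=(1,\xi/2+O(\xi^2))$, with multiplier below $10$. In both cases,

$$\left|\frac{2T(y)}{T(x)}-1\right|\le C|T(x)|$$

for an absolute constant $C$.

**4) Induction.** None of the smallness conditions above depends on $\rho$. Choose $k_0$ so that they hold strictly for $|\xi|\le2^{1-k_0}$, and so that both products $\prod_{k\ge k_0}(1\pm2C2^{-k})$ have positive factors and lie in $(0.95,1.05)$.

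Let $x^*$ be the point of the bottom side near $P_0$ with $T(x^*)=-2^{-k_0}$. Since $F$ is $C^1$ near $x^*$, the endpoint $y$ stays on the right side and depends continuously on $x$ there. Let $U$ consist of the interior points of the square in a small ball around $x^*$, chosen so that $T(x)$ and $T(y)$ differ from their values at $x^*$ by less than $1\%$.

By induction, a run starting in $U$ satisfies (5) at each step, after rotation. For $k\ge1$, the point $J^{-k}x_k$ lies on the bottom side near $P_0$, and $T(x_k)\in I_{k_0+k}$. Hence $x_k-P_k\to0$, and each $\|p_k\|$ is close to $\sqrt2$. ∎

### C. Necessity of the regularity condition

A *smooth composite* of $f$ is a function $F=\psi+\Lambda\,f\circ Z$, where $\Lambda>0$ and the maps $\psi$ and $Z$ are $C^1$. This operation preserves the upper-$C^1$ property.

**Proposition 1 – Exact range of the KKT guarantee.** *Let $f$ be locally Lipschitz on a Euclidean space, and let $\bar z$ be a point of that space.*

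*a) Sufficiency. Suppose $f$ satisfies (R) at $\bar z$. For any smooth composite, any constraints and any admissible run, every accumulation point $\bar x$ with $Z(\bar x)=\bar z$ is a KKT point.*

*b) Necessity. Suppose (R) fails at $\bar z$. For every $\beta>0$ and in either setting, some smooth composite of $f$ is a trap. It can be chosen with $\psi$ and $Z$ of class $C^\infty$ and $Z(P_j)=\bar z$.*

*Proof.* a) Since $f$ is Lipschitz,

$$F'_-(\bar x,d)=\nabla\psi(\bar x)^Td+\Lambda f'_-(\bar z,DZ(\bar x)d).$$

The chain rule [13, Theorem 2.3.10] gives

$$
\partial F(\bar x)\subset\nabla\psi(\bar x)+\Lambda\,DZ(\bar x)^T\partial f(\bar z).
\tag{6}
$$

Thus $F$ satisfies (R) at $\bar x$, and Lemma 1 applies.

b) **1) Normalization.** There is a direction $d$ with $f'_-(\bar z,d)>\min_{g\in\partial f(\bar z)}g^Td$. Translate the argument, subtract an affine function from $f$, and rescale $d$. These changes can be absorbed in $Z$ and $\psi$, so we may assume

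$$\bar z=0,\qquad f(0)=0,\qquad\min_{g\in\partial f(0)}g^Td=0,\qquad f'_-(0,d)>49 .$$

This minimum is the lower limit of $(f(z+\sigma d)-f(z))/\sigma$ as $z\to0$ and $\sigma\downarrow0$. Hence there is $\epsilon>0$ such that

$$
f(z+\sigma d)-f(z)\ge-\tfrac12\sigma,\qquad f(\sigma d)\ge49\sigma
\qquad(\|z\|\le\epsilon,\ 0\le\sigma\le\epsilon).
\tag{7}
$$

Let $K$ be a Lipschitz constant of $f$ on the ball of radius $\epsilon(1+\|d\|)$.

The set $\partial f(0)$ is the convex hull of the limits of nearby gradients [13, Theorem 2.5.1]. So there are points of differentiability $z_k\to0$ with $e_k:=\nabla f(z_k)^Td\to0$. For any prescribed $\vartheta>0$, passing to a subsequence gives $\|z_k\|+|e_k|\le\vartheta2^{-k^2}$.

**2) Interpolation.** We pass a smooth curve through this rapidly converging sequence, as in the special curve lemma of [16]. Take a $C^\infty$ function $\omega:\mathbb R\to[0,1]$, supported in $(0.75,1.25)$ and equal to $1$ on $[0.9,1.1]$. Define

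$$\bigl(z(t),\varphi(t),e(t)\bigr)=\sum_{k\ge k_0}\omega(-2^kt)\,\bigl(z_k,f(z_k),e_k\bigr).$$

The terms have disjoint supports, and the series converges uniformly with all its derivatives. The three functions are therefore $C^\infty$, constant on each $I_k$, and zero for $t\ge0$. For $\vartheta$ small enough,

$$\|z\|\le\epsilon,\qquad|e|\le\tfrac12,\qquad K\operatorname{Lip}(z)+\operatorname{Lip}(\varphi)\le\tfrac14\epsilon .$$

Set

$$\rho_1(s,t)=\epsilon^{-1}\bigl[f(z(t)+\epsilon sd)-\varphi(t)\bigr]-e(t)s .$$

The function $\rho_1(0,\cdot)$ is $\frac14$-Lipschitz and vanishes on $\mathcal I$. By (7), for $0\le s\le1$,

$$
\rho_1(s,t)\ge-s-\operatorname{dist}(t,\mathcal I),\qquad\rho_1(s,t)\ge48s-\tfrac14|t| .
\tag{8}
$$

For $t\in I_k$, $\rho_1(s,t)$ is independent of $t$ and is $o(s)$ as $s\to0$.

**3) Smoothing near the initial points.** Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, equal to $0$ for $t\le-0.9\cdot2^{-k_0}$ and to $1$ for $t\ge-0.6\cdot2^{-k_0}$. With $\hat s=2^{-k_0}/384$, put

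$$\rho(s,t)=\rho_1(\chi(t)s,t)+48\,(1-\chi(t))\left(\sqrt{s^2+\hat s^2}-\hat s\right).$$

Wherever $\chi\ne1$ we have $48\hat s\le|t|/4$, so (8) implies property (i) of Lemma 3. Property (ii) holds because $\chi=0$ on $I_{k_0}$ and $\chi=1$ on the later intervals. Property (iii) holds because $\rho$ is locally Lipschitz and vanishes on $\{0\}\times\mathcal I$. Lemma 3 now gives Definition 2.a).

**4) The limit points.** The function (3) equals $\psi+\epsilon^{-1}f\circ Z$, where $\psi$ is $C^\infty$ and

$$Z=z(T)+\epsilon\chi(T)S\,d .$$

At $P_0$ we have $Z=0$, $\partial Z/\partial\delta_1=0$ and $\partial\psi/\partial\delta_1=-8$. By (6), every element of $\partial F(P_0)$ has first component $-8$. The only active constraint is $\delta_2\ge-1$, so $P_0$ is not a KKT point. Rotation gives the same conclusion at every $P_j$. ∎

*Remark 1.* The functions satisfying (R) everywhere thus form the largest class of locally Lipschitz functions that is closed under smooth composites and has the KKT guarantee. Outside this class, no rule for updating $H_k$ within a fixed bound restores the guarantee, even if the rule knows the whole problem.

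## III. Worst-case search in stability

### A. Unfolding a double eigenvalue

We now build $\rho$ from eigenvalues of a matrix that depends polynomially on $\delta$. Such a matrix has a well-posed linear fractional representation, as required in [1].

For $\nu\in\{0,1\}$ and real $s,\zeta$, let

$$
B(s,\zeta)=\begin{pmatrix}\zeta&s\\(2+\mathrm i\nu)\zeta-s&-\zeta\end{pmatrix},\qquad
q(s,\zeta)=\zeta^2+(2+\mathrm i\nu)\zeta s-s^2 .
$$

The eigenvalues of $B$ are $\pm\sqrt q$. Its abscissa $b(s,\zeta)=|\operatorname{Re}\sqrt q\,|$ is continuous and positively homogeneous.

**Lemma 4 – Abscissa of the block.**

*a) We have $0\le b\le2|\zeta|$. If $\zeta\ge0$, then $b\le\zeta+s_+$.*

*b) Near a point $(0,\zeta)$ with $\zeta>0$, $b$ is analytic and $b=\zeta+s+O(s^2)$.*

*c) If $\nu=0$, then $b=0$ for $|s|\ge3|\zeta|$. If $\nu=1$, then $|q|\ge\frac14\max(s^2,\zeta^2)$, and $b$ is $5$-Lipschitz in each variable.*

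*Proof.* a) The case $\zeta=0$ is immediate. For $h>0$ and $\sqrt q=X+\mathrm iY$,

$$\operatorname{Re}q+\frac{(\operatorname{Im}q)^2}{4h^2}-h^2=(X^2-h^2)\left(1+\frac{Y^2}{h^2}\right).$$

If $h\ge|\zeta|$, the left side is at most $\zeta^2+2\zeta s-\frac34s^2-h^2$. This is nonpositive for $h=2|\zeta|$, and for $h=\zeta+s_+$ when $\zeta>0$.

b) Expand $\sqrt q=\zeta+(1+\mathrm i\nu/2)s+O(s^2)$.

c) For $\nu=0$, use $q=2\zeta^2-(s-\zeta)^2$. For $\nu=1$, let $M=\max(|s|,|\zeta|)$. If $\min(|s|,|\zeta|)\ge M/4$, then $|\operatorname{Im}q|\ge M^2/4$. Otherwise $|\operatorname{Re}q|\ge(1-\frac12-\frac1{16})M^2$. Away from the origin, each partial derivative of a local branch of $\sqrt q$ therefore has modulus at most $(2+\sqrt5)M/(2|q|^{1/2})<5$. ∎

For a complex matrix $M$, define

$$\mathcal R(M)=\begin{pmatrix}\operatorname{Re}M&-\operatorname{Im}M\\\operatorname{Im}M&\operatorname{Re}M\end{pmatrix}.$$

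This real matrix is unitarily similar to $\operatorname{diag}(M,\overline M)$.

### B. Necessity of simple active eigenvalues

**Proposition 2 – Exact condition on the state matrix.** *Let $A_0$ be a real square matrix.*

*a) Sufficiency. Suppose all active eigenvalues of $A_0$ are simple. For any $C^1$ family $A(\delta)$ and any admissible run on (1), every accumulation point $\bar\delta$ with $A(\bar\delta)=A_0$ is a KKT point.*

*b) Necessity. Suppose $A_0$ has a multiple active eigenvalue $\mu_0$, with any Jordan structure. For every $\beta>0$ and in either setting, there is a real polynomial family $A(\delta_1,\delta_2)$ with $A(P_j)=A_0$ such that $-\alpha(A(\cdot))$ is a trap. The active eigenvalues are simple at every iterate of the trapped runs. If $\mu_0$ is not real, $\alpha(A(\cdot))$ is locally Lipschitz.*

*Proof.* a) This is the case covered by [1]. Near $\bar\delta$, the objective is a minimum of finitely many $C^1$ functions, and Lemma 1 applies.

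b) Take $\nu=0$ if $\mu_0$ is real and $\nu=1$ otherwise.

**1) The objective.** Define $F$ by (3), with

$$\rho(s,t)=48\,\bigl(\zeta+s-b(s,\zeta)\bigr),\qquad\zeta=t^2/96 .$$

Lemma 4.a) gives $\rho\ge48\min(s,0)$ and $\rho\ge48s-t^2/2$. These imply (i) and (iii) of Lemma 3, and Lemma 4.b) gives (ii). Hence Definition 2.a) holds.

**2) The limit points.** Use $(t,s)=(T,S)$ as coordinates near $P_0$. Given $(t,s)$ and a step $\sigma>0$, put $t'=t+\sigma$ and $\zeta'=t'^2/96$. As $(t,s,\sigma)\to0$, we have $\zeta'-\zeta=o(\sigma)$.

If $\nu=1$ or $b(s,\zeta)=0$, take $s'=s$. Otherwise $|s|<3\zeta$, and we take $s'=s\zeta'/\zeta$. In every case, Lemma 4 and homogeneity give

$$s'-s=o(\sigma),\qquad b(s',\zeta')\ge b(s,\zeta)-o(\sigma).$$

Passing from $(t,s)$ to $(t',s')$ therefore changes $F$ by at most $-8\sigma+o(\sigma)$. In the original coordinates, the displacement is $(\sigma,0)+o(\sigma)$. Thus $F^\uparrow(P_0,(1,0))\le-8$, and every subgradient at $P_0$ has first component at most $-8$. As before, no $P_j$ is a KKT point.

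**3) The plant.** The generalized eigenspace of $\mu_0$ contains a two-dimensional invariant subspace on which $A_0$ acts as $\mu_0I+N$, with $N=0$ or $N=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. In a suitable real basis,

$$A_0=\begin{pmatrix}\mathcal R(\mu_0I+N)&A_{12}\\0&A_{22}\end{pmatrix},$$

where $\mathcal R$ is omitted if $\mu_0$ is real, and $A_{22}$ may be absent.

Let $\widetilde B=B$ if $N=0$, and $\widetilde B=\left(\begin{smallmatrix}0&1\\q&0\end{smallmatrix}\right)$ otherwise. In both cases, $\widetilde B(0,0)=N$ and the eigenvalues are $\pm\sqrt q$. With $\Lambda=8\beta$ and $\zeta=T^2/96$, define

$$
A(\delta)=\begin{pmatrix}\mathcal R\bigl(\mu_0I+\widetilde B(48\Lambda S,48\Lambda\zeta)\bigr)&A_{12}\\0&A_{22}\end{pmatrix}
+\Lambda\bigl(8T-n(T)S-48(\zeta+S)\bigr)I .
$$

This family is polynomial, and $A(P_j)=A_0$. Since $b\ge0$ and $\alpha(A_{22})\le\operatorname{Re}\mu_0$,

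$$\alpha(A(\delta))=\alpha(A_0)-\Lambda F(\delta).$$

So $-\alpha(A(\cdot))$ is a trap.

At the iterates with $k\ge1$, we have $S=0$ and $\zeta>0$. The active spectrum is then one simple real eigenvalue or one simple conjugate pair. The same holds at $x_0$ after shrinking $U$ toward $x^*$. The Lipschitz claim follows from Lemma 4.c). ∎

*Remark 2.* The limit points are not local maxima of the abscissa. On the bottom side, $\alpha(A(\xi,-1))=\alpha(A_0)+8\Lambda\xi(1-\xi^2)$, which increases through $P_0$ with nonzero slope.

*Remark 3.* Two parameters are needed when $A$ is polynomial and the abscissa is Lipschitz. With one parameter, the abscissa is semialgebraic, so its derivative has one-sided limits. The mean of the eigenvalues splitting from an active eigenvalue is analytic [17], and its real part touches the abscissa from below. The left derivative is therefore at most the right derivative, which gives (R) for $-\alpha(A(\cdot))$.

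## IV. Illustration: an affine plant

### A. Plant model

Proposition 2 leaves open whether a restriction on the whole family, such as affine dependence or diagonalizability, would suffice. We give an explicit plant with both properties. In this section $\nu=1$ and $\beta=\frac18$. Other values of $\beta$ are obtained by multiplying the plant by $8\beta$.

Define affine coordinates by $J^{-j}\delta=(t_j,s_j-1)$. For an affine function $\zeta(t)$, consider the real 16-state plant

$$
A(\delta)=\operatorname*{diag}_{j=0,\dots,3}\ \mathcal R\Bigl(\bigl[8t_j-17s_j-16\zeta(t_j)-1+100(j+1)\mathrm i\bigr]I+16B\bigl(s_j,\zeta(t_j)\bigr)\Bigr).
\tag{9}
$$

Its abscissa is $-1-F$, where

$$F=\min_j\phi(t_j,s_j),\qquad\phi(t,s)=-8t+s+16\bigl(\zeta(t)+s-b(s,\zeta(t))\bigr).$$

We use two choices of data in (2) and (9):

| | $\zeta(t)$ | $\kappa$ | $\eta$ |
|---|---|---|---|
| Plant 1 | $-t/32$ | $1/2$ | $0$ |
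| Plant 2, for small $\gamma>0$ | $\gamma/4$ | $1$ | $\gamma$ |

By Lemma 4.c), $F$ is globally Lipschitz, uniformly in $\gamma$. The matrix $B$ either vanishes or has distinct eigenvalues, so $A(\delta)$ is always diagonalizable. When $B\ne0$, its spectral projectors $\frac12(I\pm B/\sqrt q)$ are bounded by an absolute constant.

On the square, $16|q|^{1/2}\le48$. The eight pairs of eigenvalues have imaginary parts centered at $\pm100(j+1)$, so different pairs are at least $4$ apart.

**Lemma 5 – Line search for the affine plant.** *Let $x=(\xi,\xi')$ be a point of the square near $P_0$, and let $y=(1,\tau)$ be near $P_1$. Assume $\frac23\xi\le\tau<0$ for Plant 1, and $\tau=\xi+\gamma$ for Plant 2. For $\lambda_{\max}\ge1$ and $r$ above an absolute constant, the exact line search from $x$ along $y-x$ selects $y$, and $F(y)=-8\tau$.*

*Proof.* Lemma 4.a) gives

$$
\phi(t,s)\ge-8t+17s-\begin{cases}\frac32|t|&\text{for Plant 1},\\4\gamma&\text{for Plant 2}.\end{cases}
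\tag{10}
$$

We compare each block with $-8\tau$ on the segment $[x,y]$.

- For $j=0$, we have $0\le t_0-\xi\le1.1s_0$. By (10), $\phi\ge6.5|\xi|$ for Plant 1 and $\phi\ge-8\xi-4\gamma$ for Plant 2. Both bounds exceed $-8\tau$.
- For $j=1$, we have $t_1=\delta_2\le\tau$, $s_1\ge0$ and $\zeta(t_1)>0$. Lemma 4.a) gives $\phi\ge-8t_1\ge-8\tau$, with equality exactly at $y$.
- For $j=2,3$, we have $s_j\ge0.9$ and $|t_j|\le1$. By (10), $\phi>5>-8\tau$.

The point $y$ is feasible. Beyond it, the penalty is at least $r(\lambda-1)/2$, which dominates the variation of the Lipschitz function $F$. ∎

Near $P_0$, the same bound (10) shows that only the block $j=0$ is active. At a point $(\xi,-1)$ there with $\zeta(\xi)>0$, Lemma 4.b) shows that $F$ is analytic with gradient $(-8,1)$. Lemma 2 therefore applies at such points and in a neighborhood of each.

### B. Worst-case search with double eigenvalues

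**Proposition 3 – Failure for an affine diagonalizable plant.** *Plant 1 is affine and everywhere diagonalizable, has a Lipschitz abscissa, and has eigenvalues of multiplicity at most two on the square. Its objective $-\alpha(A(\cdot))$ is a trap in Setting I with $\beta=\frac18$. All iterates of the trapped runs satisfy $\alpha<-1$, whereas*

$$\alpha(A(\xi,-1))\ge9\xi-1$$

*on the feasible segment $0\le\xi\le\frac12$, which starts at the accumulation point $P_0$.*

*Proof.* The spectral properties were established above. Fix a small $\xi^*<0$, and let $U$ consist of the interior points of the square sufficiently close to $(\xi^*,-1)$. Lemmas 2 and 5 give

$$x_k=J^k\bigl(2^{1-k}\tau(x_0),\,-1\bigr)\qquad(k\ge1),$$

and $F(x_k)$ decreases strictly to $0$. This proves Definition 2.a) and the bound $\alpha<-1$.

Near $P_0$, we have $F=\phi(\delta_1,1+\delta_2)$. By Lemma 4.c), every difference quotient of $\phi$ in $t$ is at most $-8-\frac12+\frac52=-6$. So every subgradient at $P_0$ has first component at most $-6$, and no $P_j$ is a KKT point.

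Finally, $\phi(\xi,0)=-9\xi$ for $\xi\ge0$. Every rotation of a point of the stated segment has $v\ge\frac12$ or $s\ge1$, so the segment is feasible. ∎

*Remark 4.* A strict standard model at $P_0$ [6] requires

$$F(y)\le F(x)+\max_{g\in\partial F(x)}g^T(y-x)+o(\|y-x\|)\qquad\text{as }x,y\to P_0 .$$

Take $x=(\xi,-1)$ with $\xi\uparrow0$, and $y=x+(0,2\zeta(\xi))$. Lemma 4 gives

$$F(y)-F(x)-\nabla F(x)^T(y-x)\ge16\zeta(\xi)=8\|y-x\| .$$

Thus the expectation stated in [6] for semisimple active eigenvalues fails, even for an affine plant with a Lipschitz abscissa.

### C. Worst-case search with a small eigenvalue gap

**Proposition 4 – Dependence on the eigenvalue gap.**

*a) Lower bound. There are absolute constants $c_0,r_0>0$ such that the following holds for all small $\gamma>0$. Plant 2 has an unstable feasible configuration. On the square, its eigenvalues are simple and at least $\gamma$ apart, and its coefficients and spectral projectors are bounded independently of $\gamma$. Every exact run from $(-c_0,-1)$, with $0\prec H_k\preceq\frac18I$, $\lambda_{\max}\ge1$ and $r\ge r_0$, satisfies*

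$$\|p_k\|\ge1\quad\text{and}\quad\alpha(A(x_k))\le-1\qquad\text{for all }k\le c_0/\gamma .$$

*b) Upper bound. Let $A$ be affine and $C$-Lipschitz. On $[-1,1]^m$, suppose its eigenvalues are simple and at least $\gamma\in(0,1]$ apart, with spectral projectors of norm at most $C$. Suppose the constraint gradients are $C$-Lipschitz. Every exact admissible run on (1) from a feasible point, with $\lambda_{\max}=1$, satisfies*

$$\sum_k\|p_k\|^2\le C'/\gamma,$$

*where $C'$ depends only on $C$, $r$, $\underline\beta$ and the numbers of states, parameters and constraints.*

*Proof.* a) By Lemma 4.c), the two eigenvalues of each pair are at distance $32|q|^{1/2}\ge16\zeta=4\gamma$. The other spectral properties were established in Section IV-A. The point $(\frac14,-1)$ is feasible for small $\gamma$, and $\alpha\ge1$ there.

Choose $c_0$ small enough that Lemmas 2 and 5 apply for $|\xi|\le2c_0$. For $k\le c_0/\gamma$, they give

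$$x_k=J^k(-c_0+k\gamma,\,-1),\qquad\alpha(A(x_k))=-1+8(k\gamma-c_0),$$

and $\|p_k\|$ is close to $\sqrt2$.

b) This is a standard descent estimate, given in the Appendix. ∎

## V. Conclusion

For SQP with Han's line search, condition (R) is exactly the regularity needed for a KKT guarantee that is preserved by smooth composites. For worst-case stability, the simplicity assumption of [1] is exactly the condition needed on the limiting state matrix. Affine dependence, diagonalizability and Lipschitz continuity together do not replace it. When the eigenvalues are simple, the worst-case number of iterations with $\|p_k\|\ge1$ is of order $1/\gamma$ under the assumptions of Proposition 4.b).

The counterexamples concern the local search of Algorithm 1. They do not cover Armijo backtracking or a preliminary global sampling step, and we do not claim that the infinite cycles survive perturbations of the plant. The $\mathcal H_\infty$ guarantee of [1] is unaffected, since that objective satisfies (R) throughout the stability domain.

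## Appendix: Mathematical proofs

Both proofs below adapt standard arguments and use one estimate. Let $(p,u)$ be a KKT pair of $Q(x,H,g)$ with $\|u\|_\infty\le r$. Stationarity and complementarity give

$$g^Tp=-p^THp+\sum_iu_ic_i(x)\le-p^THp+r\sum_ic_i(x)_+ .$$

For $\lambda\in[0,1]$, feasibility of $p$ gives $(c_i(x)+\lambda\nabla c_i(x)^Tp)_+\le(1-\lambda)c_i(x)_+$. Therefore

$$
\begin{aligned}
\theta_r(x+\lambda p)-\theta_r(x)\le{}&-\lambda p^THp+\bigl[F(x+\lambda p)-F(x)-\lambda g^Tp\bigr]\\
&+r\sum_i\bigl|c_i(x+\lambda p)-c_i(x)-\lambda\nabla c_i(x)^Tp\bigr| .
\end{aligned}
\tag{11}
$$

**Proof of Lemma 1.** The sequence $\theta_r(x_k)+\sum_{l\ge k}\epsilon_l$ is nonincreasing. Hence $\theta_r(x_k)\to\theta_r(\bar x)$ along the whole run.

Pass to a subsequence on which $(x_k,g_k,H_k,u_k)\to(\bar x,\bar g,\bar H,\bar u)$. Then $\bar g\in\partial F(\bar x)$ and $\bar H\succ0$. The directions

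$$p_k=-H_k^{-1}\Bigl(g_k+\sum_iu_{k,i}\nabla c_i(x_k)\Bigr)$$

converge to some $\bar p$, and $(\bar p,\bar u)$ is a KKT pair of $Q(\bar x,\bar H,\bar g)$.

Suppose $\bar p\ne0$. By (11) and (R), some $\bar\lambda\in(0,\lambda_{\max}]$ satisfies $\theta_r(\bar x+\bar\lambda\bar p)<\theta_r(\bar x)$. Passing to the limit in

$$\theta_r(x_{k+1})\le\theta_r(x_k+\bar\lambda p_k)+\epsilon_k$$

gives a contradiction. Thus $\bar p=0$, and $\bar x$ is a KKT point. ∎

**Proof of Proposition 4.b).** The iterates stay in $[-1,1]^m$, because the bounds are linear and $\lambda_k\le1$. Let $\mu_j$ be the eigenvalues, $\Pi_j$ their rank-one projectors, and $A'$ the derivative of $A$ in a unit direction. The perturbation formulas [17] read

$$\mu_j'=\operatorname{tr}(\Pi_jA'),\qquad\mu_j''=2\sum_{l\ne j}\frac{\operatorname{tr}(\Pi_jA'\Pi_lA')}{\mu_j-\mu_l}.$$

With $n_x$ states, they give $|\mu_j'|\le C^2$ and $|\mu_j''|\le2n_xC^4/\gamma$.

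Every subgradient of $F=\min_j(-\operatorname{Re}\mu_j)$ is a convex combination of gradients of active branches. So the bracket in (11) is at most $n_xC^4\lambda^2\|p\|^2/\gamma$. For some $L\ge\underline\beta$ depending only on the stated quantities,

$$\theta_r(x_k+\lambda p_k)-\theta_r(x_k)\le\left(-\underline\beta\lambda+\frac{L\lambda^2}{\gamma}\right)\|p_k\|^2\qquad(0\le\lambda\le1).$$

Taking $\lambda=\underline\beta\gamma/(2L)$ shows that step $k$ decreases $\theta_r$ by at least $\underline\beta^2\gamma\|p_k\|^2/(4L)$. Since $x_0$ is feasible, the total decrease is at most the oscillation of $F$ on the cube, which is at most $2\sqrt m\,C^2$. Summing over $k$ proves the claim. ∎
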